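# Restricted Container Relocation: An Asymptotic 3-Approximation and the $N\ln h$ Law for Tall Random Bays

Claude

*Autonomous unpublished manuscript*

## Abstract

In the restricted Container Relocation Problem (CRP), $N$ containers stored in $C$ columns of at most $P$ tiers must be retrieved in a known order. Only containers above the next one to leave may be relocated, and the number of relocations $z_{opt}$ is to be minimized. The approximation ratios known to us grow linearly with the height of the bay.

We first give a polynomial-time algorithm that empties every bay with at least $P-1$ empty slots using at most $3z_{opt}+O(P^3\sqrt{z_{opt}}\,\ln (2z_{opt}))$ relocations. For each fixed $P$ and $\varepsilon>0$, this yields a $(3+\varepsilon)$-approximation. The analysis rests on a new lower bound, the value of an interval covering problem. In contrast, the asymptotic ratio of the standard min–max heuristic is at least $(P-1)/6$.

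We then study uniformly random bays with $h$ containers per column, where $h<P\le C$. As $h\to\infty$ with $P=O(h)$, and uniformly in $C$, we prove that $\mathbb E[z_{opt}]\sim N\ln h/\Lambda$, where $\Lambda>1$ solves $\Lambda e^{1-\Lambda}=h/P$. This disproves, for tall bays, the published theorem that the expected optimum is asymptotic to the expected number of blocking containers as $C\to\infty$. In the same regime, the restriction on moves multiplies the expected optimum by $\Theta(\ln h)$.

## 1 Introduction

Container terminals save ground space by stacking, and pay for it when containers leave. If the next container to be retrieved (the *target*) is covered, a crane must first carry everything above it to other columns of the bay. The Container Relocation Problem (CRP), or Block Relocation Problem, asks for the smallest number of such relocations. We study the *restricted* CRP, in which no other moves are allowed, and we assume that the retrieval order is known.

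A container that starts above one with an earlier departure is *blocking*. Each blocking container must be relocated, so their number $S_0$ is a lower bound on the optimum $z_{opt}$. Borjian, Galle, Manshadi, Barnhart and Jaillet [1] pointed out that the heuristics in use come without guarantees, and turned to the average case. They considered random bays with $C$ columns, $P$ tiers and $h<P$ containers per column. Their Theorem 3.3, later published in [2], states that $\mathbb E[z_{opt}]/\mathbb E[S_0]\to1$ as $C\to\infty$ for every fixed $h$ and $P$. This would mean that in a wide bay almost no container has to be moved twice.

In this paper we identify what forces repeated moves. Whenever a non-blocking container is retrieved, everything placed on its column has to leave. The times of these events do not depend on any decision. They cut the life of each column into *windows*, and relocated containers must be housed in windows until they depart. The cheapest way to provide enough room is an interval covering problem, whose value $F$ is a lower bound on $z_{opt}$ (Proposition 2.1).

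Our first result is that, up to a lower-order term, all the ordering constraints of the CRP add at most two moves per blocking container to $F$. For every bay with at least $P-1$ empty slots, we construct in polynomial time a solution with at most
$$F+2S_0+O\big(P^3\sqrt{z_{opt}}\,\ln (2z_{opt})\big)$$
relocations (Theorem 2.4). The asymptotic ratio is therefore at most 3 for every height. The error term disappears if the algorithm is given $O(\sqrt{S_0})$ additional empty columns (Corollary 2.5). The heuristic H recommended in [1] has no such guarantee (Proposition 2.6).

Our second result determines the average case for tall bays. For all $3\le h<P\le C$, with $N=hC$,
$$\mathbb E[z_{opt}]=N\Big(\frac{\ln h}{\Lambda}+O\big(1+(\ln\ln h)^2\big)\Big),\qquad \Lambda e^{1-\Lambda}=\frac hP,\quad \Lambda>1$$
(Theorem 3.1). When a fixed fraction of the bay is occupied, the average container is thus moved $\Theta(\ln h)$ times, however many columns there are. In particular, Theorem 3.3 of [1] is false in general. We give a counterexample that can be checked by hand (Example 2) and locate the gap in its proof (Remark 3.3). For tall bays with $P=O(h)$, we also deduce that the restricted optimum exceeds the unrestricted one by a factor $\Theta(\ln h)$ in expectation (Corollary 3.4).

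### 1.1 Literature Review

Caserta et al. [4] proved that the CRP is NP-hard and proposed the min–max heuristic H. The problem remains hard for each fixed $P\ge6$ (see [8]). Zehendner et al. [9] showed that the leveling rule has competitive ratio $2\lceil N/C\rceil-1$. We are not aware of an earlier worst-case ratio that is independent of the height, even an asymptotic one.

The counting bound $S_0$ is due to Kim and Hong [5]. It was strengthened by Zhu et al. [6], Tanaka and Takii [7] and Bacci et al. [8]. These bounds detect containers that must be blocking again after their first move, so each is at most $2S_0$. Our bound uses the same sequence of partial bays as [6], but it can count many moves of one container.

On the average case, the closest works are [1, 2]. Olsen and Gross [10] proved near-optimality of a simple algorithm in a model where the occupied fraction of the bay tends to zero. For unrestricted moves, König and Lübbecke [15] studied sorting with a complete network of stacks, and Szegedy and Yu [11] showed that a linear number of moves suffices when the height is at most proportional to the number of stacks. The restriction is often regarded as costing little, on the basis of experiments (see [3]).

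Two ideas that we use come from other areas. Choosing the windows that last longest is the principle of Belady's rule for offline paging [12]. Grouping items by departure time, and refining the groups as that time approaches, is the principle of hierarchical timing wheels [13] and radix heaps [14]. Here the two must be combined using only the moves that the retrieval order forces.

Section 2 presents the lower bound, the algorithm and the worst-case results. Section 3 treats random bays, and Section 4 lists open questions. All proofs are in the Appendix. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2 Approximate solution for the CRP

A bay $B$ has $C$ columns, $P\ge2$ tiers, and containers labeled $1,\dots,N$ in order of retrieval. Let $\sigma=PC-N$ be the number of empty slots. We make the usual assumption $\sigma\ge P-1$. The containers above the target then always fit elsewhere, so any rule empties the bay with at most $P-1$ relocations per retrieval.

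*Step $u$* consists of the relocations that uncover container $u$, followed by its retrieval. *Time $u$* is the end of step $u$, and time 0 is the start. A container that is not blocking in $B$ is called *fixed*. Fixed containers are never relocated.

### 2.1 The Lower Bound

The *base* of column $c$ at time $u$ is the longest bottom segment of the initial column whose labels all exceed $u$. Let $o_c(u)$ be its height. In every solution, the base consists exactly of the containers of $c$ that have not yet moved. The containers that have been put on top of it form the *pile* of $c$. The piles at time $u$ contain
$$D(u)=N-u-\sum_c o_c(u)$$
containers in total.

The base of $c$ changes in step $u$ if and only if $u$ is a fixed container of $c$. In that case the pile of $c$ is empty at time $u$.

A *window* of column $c$ is a maximal interval $W\subseteq\{0,\dots,N\}$ on which $o_c$ is constant. Its *capacity* is $\kappa_W=P-o_c$. Windows of different columns are regarded as distinct. Every window starts at time 0 or at a fixed label, and the capacities of the successive windows of a column strictly increase. By definition,
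$$\sum_{W\ni u}\kappa_W=D(u)+\sigma+u. \tag{1}$$

Let $\omega$ be a function with nonnegative integer values. A *cover with margin $\omega$* is an integer vector $y$ with $0\le y_W\le\kappa_W$ and
$$\sum_{W\ni u}y_W\ \ge\ D(u)+\omega(u)\qquad(1\le u\le N). \tag{2}$$
Its size is $|y|=\sum_W y_W$. The *covering bound* $F=F(B)$ is the smallest size of a cover with margin 0.

Each variable occurs in consecutive rows of (2), so the constraint matrix is totally unimodular [16]. A smallest cover can therefore be found in polynomial time, and allowing fractional values does not reduce its size.

**Proposition 2.1.** *For every bay, $F\le z_{opt}$.*

**Example 1.** Take $P=3$ and the columns $(4,1,6)$, $(2,5)$, $(3)$, read from the bottom. This is the running example of [1], with $S_0=2$ and $z_{opt}=4$. The values $D(1),\dots,D(6)$ are $1,2,2,2,1,0$. No window contains both times 1 and 4, so $F\ge D(1)+D(4)=3$. One unit on the window $[1,3]$ of the first column and two on the window $[2,6]$ of the second show that $F=3$.

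### 2.2 Description of the algorithm

A cover provides enough room, but it ignores the order inside the piles. One early container at the bottom of a pile can force the whole pile to move. We control this by letting containers share a pile only when their labels are close.

A *bucket tree* $T$ is a rooted tree whose nodes are intervals of labels. The root is $\{1,\dots,N\}$ and has at least one child. The children of a node partition it, and a single child is allowed. We write $\deg(v)$ for the number of children of $v$, and $|v|$ for the number of blocking containers in $v$.

During step $u$, a node is *active* if it contains $u$. For a container $r>u$, follow the path from the root to the leaf containing $r$. The *bucket* of $r$ is the first inactive node on this path, or the leaf if the whole path is active. As $u$ increases, the bucket of $r$ can only move down the path.

Given a cover $y$, the *quota* of a column, or of its pile, is $y_W$ for the current window $W$. Every nonempty pile carries a node of $T$ as its *tag*.

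> **Algorithm 1: Bucket Algorithm $(B,T,y)$**
>
> For $u=1,\dots,N$, let $c_u$ be the column containing $u$. While $u$ is covered:
>
> 1. Let $r$ be the top container of $c_u$, and let $v$ be its bucket.
> 2. If a column other than $c_u$ has a nonempty pile with tag $v$ that is below its quota, move $r$ there.
> 3. Otherwise, move $r$ to a column other than $c_u$ with an empty pile and a positive quota, and tag the new pile with $v$. If there is no such column, fail.
>
> Then retrieve $u$. All ties go to the leftmost column.

Since $y_W\le\kappa_W$, the height limit is respected. Some room is lost in piles that are below quota. It is accounted for by the margin
$$\omega_T(u)=P+P\sum_{v\ni u}\deg(v)+\sum_{v\ni u,\ v\ne\text{root}}(|v|+P). \tag{3}$$
For a blocking container $r$, let $d(r)$ be the depth of its leaf (the root has depth 0), and let $e(r)$ be the number of other blocking containers in that leaf. Sums over $r$ range over blocking containers.

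**Proposition 2.2.**

*(a) If $y$ is a cover with margin $\omega_T$, then Algorithm 1 does not fail, and its number of relocations is at most*
$$\sum_{W\not\ni N}y_W+\sum_r\big(d(r)+e(r)\big).$$

*(b) Suppose that $\{1,\dots,n\}$ is a child of the root, and that (2) with margin $\omega_T$ is only required for $u\le n$. Then Algorithm 1 completes steps $1,\dots,n$ with at most $P\phi_n+\sum_{r\le n}(d(r)+e(r))$ relocations, where $\phi_n$ is the number of fixed labels up to $n$.*

### 2.3 The Upper Bound

A tree of depth two and degree about $\sqrt{S_0}$ costs two moves per blocking container and needs a margin of $O(P\sqrt{S_0})$. The next lemma shows that such a margin is cheap, provided that the bay has room for it.

**Lemma 2.3.** *For every integer $\omega$ with $1\le\omega\le\sigma$, there is a cover with constant margin $\omega$ and size at most*
$$F+P\omega\big(2+\ln(P(F+\omega))\big).$$

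If the bay is too full, we first make room by retrieving a few containers with an arbitrary rule. This gives our first main result. We leave aside the case $S_0=0$, in which no relocation occurs.

**Theorem 2.4.** *There are an absolute constant $K$ and an algorithm, polynomial in $N$, $C$ and $P$, with the following property. For every bay with $\sigma\ge P-1$ and $S_0\ge1$, its number of relocations $z_A$ satisfies*
$$L\ \le\ z_{opt}\ \le\ z_A\ \le\ F+2S_0+KP^3\sqrt L\,\ln(2L),\qquad L=\max(F,S_0).$$
*In particular, $z_A\le 3z_{opt}+KP^3\sqrt{z_{opt}}\,\ln(2z_{opt})$.*

**Corollary 2.5.** *The following hold for bays with $\sigma\ge P-1$.*

*(i) For every fixed $P$ and $\varepsilon>0$, the CRP has a polynomial-time $(3+\varepsilon)$-approximation.*

*(ii) With $7\lceil\sqrt{S_0}\rceil$ additional empty columns, a bay $B$ can be emptied in polynomial time with at most $3z_{opt}(B)$ relocations.*

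*(iii) If $C\ge P$, the same holds with $13\lceil\sqrt C\rceil$ additional empty columns and $5z_{opt}(B)$ relocations.*

*In (ii) and (iii), $P$ is part of the input, and $z_{opt}(B)$ is the optimum without the additional columns.*

For comparison, recall the heuristic H of [4]. Among the other non-full columns, it moves $r$ to the one whose minimum label is the smallest exceeding $r$. If there is none, it takes the one with the largest minimum. An empty column has minimum $N+1$. Let $z_H$ be its number of relocations.

**Proposition 2.6.** *For every $P\ge3$ there is a sequence of bays with $P$ tiers along which $z_{opt}\to\infty$ and $\liminf z_H/z_{opt}\ge(P-1)/6$.*

## 3 An asymptotic analysis of random bays

We now use the model of [1]. Each column initially holds $h<P$ containers, so $N=hC$, and all $N!$ labelings are equally likely. The container in tier $j$ is fixed with probability $1/j$. Hence
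$$\mathbb E[S_0]=C\Big(h-\sum_{j=1}^h\frac1j\Big).$$
Let $\rho=h/P$ be the fill ratio, and let $\Lambda>1$ be the solution of $\Lambda e^{1-\Lambda}=\rho$. For instance, $\Lambda\approx2.68$ when $\rho=1/2$, $\Lambda\approx1.96$ when $\rho=3/4$, and $\Lambda\to1$ as $\rho\to1$.

**Theorem 3.1.** *There is an absolute constant $K$ such that, for all $3\le h<P\le C$,*
$$N\Big(\frac{\ln h}{\Lambda}-K\Big)\ \le\ \mathbb E[F]\ \le\ \mathbb E[z_{opt}]\ \le\ N\Big(\frac{\ln h}{\Lambda}+K+K(\ln\ln h)^2\Big).$$
*The term $K(\ln\ln h)^2$ can be omitted if $C\ge P\ln P$ or $\rho\le1-1/\ln^2h$. The upper bounds are achieved by a polynomial-time algorithm.*

Suppose that $h\to\infty$ with $P=O(h)$ and $C\ge P$. Then the covering bound is asymptotically tight in expectation, and the algorithm is asymptotically optimal. The bounds of [5, 6, 7, 8] fall short by a factor of order $\ln h$.

The intuition is as follows. Let $t$ be the fraction of containers retrieved so far. Most containers are first moved when $t$ is of order $1/h$, and leave when $t$ is of order 1. On the scale $\ln t$, they must be housed for a duration of about $\ln h$. On the same scale, the windows of a column are essentially the gaps of a unit-rate Poisson process.

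A fraction $\rho$ of the bay is needed at all times, and it is best to use the longest gaps. The gaps longer than $\ell$ cover a fraction $(1+\ell)e^{-\ell}$ of the time and have mean length $1+\ell$. Setting this fraction equal to $\rho$ gives a mean stay of $\Lambda$, and so $\ln h/\Lambda$ moves per container.

The lower bound in the theorem comes from an explicit inequality, which does not need $C\ge P$.

**Proposition 3.2.** *For any $0\le t_0<t_1<\dots<t_m\le1$,*
$$\mathbb E[F]\ \ge\ C\sum_{i=1}^m\Big(h(1-t_i)-\frac{1-t_i}{t_i}-P\,\frac{t_{i-1}}{t_i}-P(1-t_i)^h\Big).$$

**Example 2.** Let $h=100$, $P=102$ and $(t_0,t_1,t_2,t_3)=(0,\frac1{27},\frac19,\frac13)$. The three terms exceed $67.9$, $46.8$ and $30.6$. Thus $\mathbb E[z_{opt}]>145\,C$, while $\mathbb E[S_0]<95\,C$. The ratio exceeds $1.5$ for every $C\ge 100$, which contradicts Theorem 3.3 of [1].

For $C=100$ this is the shape of a standard benchmark. Bacci et al. [8] report an average of about 11,178 for the best lower bound they could compute on it. In our model, the expected covering bound for this shape exceeds 14,500.

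**Remark 3.3.** The proof in [1] conditions a bay with $C+1$ columns on having a "special" column, that is, one containing only large labels. It deletes such a column and treats the rest as a uniform bay. This would be correct after conditioning on a *prescribed* column being special. When one of $k$ special columns is chosen at random, the outcome has weight proportional to $1/k$, and $k$ depends on the rest of the bay. The rest is therefore biased. Our results do not contradict the simulations of low bays in [1].

Finally, let $z_{gen}$ be the optimum of the unrestricted CRP, in which any top container may be relocated at any time.

**Corollary 3.4.** *Let $h\to\infty$ with $h<P\le C$ and $P/h$ bounded. Then $\mathbb E[z_{opt}]/\mathbb E[z_{gen}]=\Theta(\ln h)$, with constants depending only on the bound on $P/h$.*

## 4 Conclusion

Up to a lower-order term, the optimum of the restricted CRP lies within two moves per blocking container of the value of an interval covering problem. This gives an asymptotic approximation ratio independent of the height, and the first-order cost of tall random bays. We have not optimized the constants, and we make no claim about the performance of Algorithm 1 on bays of the size found in terminals.

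Several questions remain. We do not know whether a constant ratio is possible when $P$ is part of the input, with no additive term and no additional columns. We also do not know whether the asymptotic ratio 3 can be lowered. On random bays, Theorem 3.1 bounds the cost of H from below but does not determine its order. Finally, our algorithm uses distant departure times, and it would be useful to know how much look-ahead is needed to achieve $O(N\ln h)$ relocations.

## Appendix

**Proof of Proposition 2.1.** Fix a solution. For a window $W$ of column $c$, let $y_W$ be the largest size of the pile of $c$ at a time in $W$. Then $y_W\le\kappa_W$, and (2) holds with margin 0. The pile is empty at the first time of $W$, so at least $y_W$ containers are moved to $c$ in steps belonging to $W$. Each relocation is counted for at most one window. The solution therefore makes at least $|y|\ge F$ relocations. ∎

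**Proof of Proposition 2.2.** A pile with tag $v$ holds only blocking containers of $v$, and its quota stays the same as long as it is nonempty. In the following three claims, all piles are nonempty.

*Claim 1. The quotas of the piles with tag $v$ always sum to at most $|v|+2P$.*

The sum increases only when a new pile is tagged $v$. At that moment, all older piles with this tag outside $c_u$ have reached their quotas, so those quotas sum to at most $|v|$. The new pile and the pile of $c_u$ add at most $2P$.

*Claim 2. If all labels of $v$ exceed $u$, then during step $u$ at most one pile with tag $v$ outside $c_u$ is below quota.*

In a step $u'\le u$, no pile with tag $v$ contains the target. If such a pile is in column $c_{u'}$, the target is in the base, and the pile disappears during that step. The other piles with tag $v$ lose no container. A new one is opened only when all of them have reached their quotas. The claim follows by induction on the moves.

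*Claim 3. During step $u$, the tag $v$ of any pile is a child of an active node. If $v$ is inactive, all its labels exceed $u$.*

The node $v$ was a bucket in some step $u'\le u$, so its parent contains $u'$. The pile holds a label $r\ge u$, and $r\in v$. Both statements follow because nodes are intervals.

Now consider the unused quota of the nonempty piles outside $c_u$. By the claims, it is at most $P$ for each inactive child of an active node, and at most $|v|+2P$ for each active node $v$ other than the root. By (3), the total is at most $\omega_T(u)-P$.

Suppose that the algorithm fails while moving $r$ in step $u$. Then every column other than $c_u$ with a positive quota has a nonempty pile. These piles hold at most $D(u)-1$ containers, because their containers and $r$ all have labels above $u$ and are outside the bases at time $u$. Column $c_u$ contributes at most $P$ to the left side of (2). Hence
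$$\sum_{W\ni u}y_W\le P+\big(D(u)-1\big)+\big(\omega_T(u)-P\big),$$
which contradicts (2) at time $u$. This excludes failure in both (a) and (b).

Each relocation of a container $r$ is of one of four types.

1. It takes $r$ out of a base. This happens once.
2. It takes $r$ out of a pile while the target is in the base. The window $W$ of the pile then ends at time $u-1$, so $N\notin W$. There are at most $y_W$ such moves for this window, over all containers.
3. It takes $r$ out of a pile that contains the target, and the tag $v$ is not a leaf. Then $v$ is active, so the new bucket of $r$ is strictly below $v$. Buckets have depth at least 1 and never move up. This happens at most $d(r)-1$ times.
4. It takes $r$ out of a pile that contains the target, and the tag is a leaf. The target is then another blocking container of that leaf. Since $r$ moves at most once per step, this happens at most $e(r)$ times.

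Summing gives (a). For (b), types 1 and 2 occur only in steps with a fixed target, and each step has fewer than $P$ relocations. In types 3 and 4, the tag is a non-root node containing the target $u\le n$, so $r\le n$. ∎

**Proof of Lemma 2.3.** By total unimodularity, a fractional cover suffices. Let $y$ be a cover with margin 0 and size $F$, and put $u_1=P(F+\omega)$. Let $a_W$ be the first time of window $W$. Set
$$y'_W=y_W+\frac{\omega}{\sigma+a_W}(\kappa_W-y_W)\quad\text{if }a_W<u_1,$$
and $y'_W=y_W$ otherwise. Since $\omega\le\sigma$, we have $y\le y'\le\kappa$.

Let $u<u_1$ and $\lambda=\omega/(\sigma+u)$. Every window containing $u$ has $a_W\le u$. By (1),
$$\sum_{W\ni u}y'_W\ \ge\ (1-\lambda)\sum_{W\ni u}y_W+\lambda\sum_{W\ni u}\kappa_W\ \ge\ D(u)+\omega.$$
The windows starting at time 0 have total capacity $\sigma$, and at most one window starts at each later time. Thus
$$|y'|-F\ \le\ \omega+P\omega\sum_{a=1}^{u_1-1}\frac1{\sigma+a}\ \le\ \omega+P\omega\ln u_1 .$$

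If $u_1\le N$, the times $u\ge u_1$ remain to be covered. By (1), at least $u_1/P=F+\omega$ columns have positive capacity at time $u_1$, and hence at all later times. At most $F$ columns have a window with $y_W>0$. We can therefore choose $\omega$ of the former columns on which $y$ vanishes. In each of them, raise $y'_W$ to at least 1 on every window of positive capacity. This provides the margin for all $u\ge u_1$ and adds at most $P\omega$ to the size. ∎

**Proof of Theorem 2.4.** The inequality $L\le z_{opt}$ follows from Proposition 2.1 and $S_0\le z_{opt}$.

Let $q=\lceil\sqrt{S_0}\rceil$ and $\omega=7Pq$. Any bay with at most $S_0$ blocking containers has the following bucket tree. The root has at most $q$ children, each with at most $q$ blocking containers. Each child is split into at most $q$ leaves, each with at most one blocking container. For this tree, $d(r)=2$, $e(r)=0$ and
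$$\omega_T(u)\le P+2Pq+(q+P)+(1+P)\le\omega. \tag{4}$$

If $\sigma\ge\omega$, put $B'=B$. Otherwise, perform the first $\omega$ steps with any rule, using at most $P\omega$ relocations, and let $B'$ be the resulting bay. If the bay becomes empty, we are done. In the remaining cases, $B'$ has at least $\omega$ empty slots. It has at most $S_0$ blocking containers, since the fixed containers of $B$ that remain are fixed in $B'$.

We claim that
$$F(B')\le F+2P^2\omega. \tag{5}$$
Only the case $\sigma<\omega$ needs a proof. At most $\omega$ columns lose a container in the first $\omega$ steps. A column that receives one without losing any was not full in $B$, and there are at most $\sigma$ such columns. So at most $2\omega$ columns change.

Keep the labels and times of $B$. With margin 0, condition (2) says that base heights plus quotas sum to at least $N-u$ at time $u$. Start from a smallest cover of $B$. Keep its values on the unchanged columns, whose windows in $B'$ are restrictions of their windows in $B$. On the changed columns, give every window of $B'$ its full capacity. Base height plus quota then equals $P$ in these columns, so the condition still holds. The capacities of the windows of one column sum to at most $P^2$, which proves (5).

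Now compute a smallest cover of $B'$ with constant margin $\omega$, and run Algorithm 1 with the tree above. By (4), Proposition 2.2(a) and Lemma 2.3,
$$z_A\le P\omega+F(B')+P\omega\big(2+\ln(P(F(B')+\omega))\big)+2S_0 .$$
We have $\omega\le14P\sqrt L$, and (5) gives $P(F(B')+\omega)\le43P^4L$. Therefore $z_A\le F+2S_0+O(P^3\sqrt L\ln(2L))$. ∎

**Proof of Corollary 2.5.** (i) If $L$ exceeds a constant depending on $P$ and $\varepsilon$, the error term in Theorem 2.4 is at most $\varepsilon L$. Otherwise, the same theorem bounds $z_{opt}$ by a constant $k=k(P,\varepsilon)$. We then find an optimal solution by trying all sequences of at most $k$ destination columns.

(ii) Each added column has a single window, which contains time $N$. Give it quota $P$, and use a smallest cover of $B$ on the other columns. By (4) and Proposition 2.2(a), Algorithm 1 makes at most $F+2S_0$ relocations.

(iii) Let $q=\lceil\sqrt C\rceil$. Since $S_0\le Pq^2$, the root can be split into at most $q$ children with at most $Pq$ blocking containers each. Since $Pq\le q^3$, three more levels of degree at most $q$ separate all blocking containers. Then $d(r)\le4$, $e(r)=0$, and $\omega_T\le P+4Pq+4(Pq+P)\le13Pq$. As in (ii), the cost is at most $F+4S_0$. ∎

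**Proof of Proposition 2.6.** Let $m=C-1$. For $1\le j\le P$ and $1\le i\le m$, write $(j,i)$ for the label $(j-1)m+i$. The labels with second coordinate $i$ form *group* $i$. Call a column a *zigzag* if the ranks of its labels, from bottom to top, are $1,3,5,\dots,6,4,2$. Put group $i$ in column $i$ as a zigzag, and leave the last column empty. Then $N=Pm$ and $\sigma=P$.

We show by induction that, under H, each remaining group forms a zigzag in a column of its own at the end of every step. Consider the target $(j,i)$ with $j<P$. It is at the bottom of its column, and $(j+1,i)$ is on top. Every other group has a remaining label below $(j+1,i)$, so H moves this container to the empty column.

The other containers above the target exceed the minimum of every column. The largest of these minima is now $(j+1,i)$, so they all follow it. Removing the bottom of a zigzag and reversing the rest gives a zigzag. Steps with $j=P$ need no relocation. This completes the induction.

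Step $(j,i)$ costs $P-j$ relocations, so $z_H=N(P-1)/2$. In the initial bay only the bottom containers are fixed. Each column therefore has just one window of positive capacity, and $F\le PC=N+P$. As $C\to\infty$, Theorem 2.4 gives $z_{opt}\le(3+o(1))N$, while $z_{opt}\ge S_0=N-m\to\infty$. ∎

In the next two proofs, we generate the bay by giving the containers independent uniform *values* in $[0,1]$ and labeling them by rank. A point $t\in[0,1]$ stands for the time equal to the number of values at most $t$. Every time $0,\dots,N$ arises in this way, and the values in different columns are independent.

**Proof of Proposition 3.2.** Let $y$ be a smallest cover with margin 0. Let $X_i$ be the number of columns with no fixed value in $(t_{i-1},t_i]$. Exactly $X_i$ windows contain both $t_{i-1}$ and $t_i$, so
$$\sum_{W\ni t_i,\ W\not\ni t_{i-1}}y_W\ \ge\ D(t_i)-PX_i .$$
Windows are intervals, so each occurs on the left for at most one $i$. Hence $F\ge\sum_i(D(t_i)-PX_i)$.

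We have $\mathbb E[o_c(t)]=\sum_{j=1}^h(1-t)^j\le(1-t)/t$. Therefore
$$\mathbb E[D(t)]\ge C\Big(h(1-t)-\frac{1-t}{t}\Big).$$
If a column has a value at most $t_i$, then its lowest container with such a value is fixed, and that value is uniform on $[0,t_i]$. Thus $\mathbb E[X_i]\le C\big((1-t_i)^h+t_{i-1}/t_i\big)$. The result follows. ∎

**Proof of Theorem 3.1.** Put $\ell=\Lambda-1$, so that
$$(1+\ell)e^{-\ell}=\rho,\qquad Pe^{-\ell}=h/\Lambda. \tag{6}$$

*Lower bound.* Let $\delta(t)=\sqrt t+1/\sqrt{ht}$, which is at most 2 on $[1/h,1]$. Define $t_0=1/h$, $\delta_i=\delta(t_i)$ and $t_{i+1}=t_ie^{\ell+\delta_i}$. Let $t_m$ be the last term not exceeding 1. Then
$$\sum_{i<m}(\ell+\delta_i)=\ln(ht_m)\ge\ln h-\ell-2.$$
For $1\le i\le m$, (6) gives
$$h-P\frac{t_{i-1}}{t_i}=\frac h\Lambda\big(1+\ell-e^{-\delta_{i-1}}\big)\ge\frac h\Lambda(\ell+\delta_{i-1})-h\delta_{i-1}^2 .$$
The other terms in Proposition 3.2 satisfy
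$$ht_i+\frac1{t_i}\le h\delta_i^2,\qquad P(1-t_i)^h\le\frac{P}{ht_i}\le\frac{Pe^{-\ell}}{ht_{i-1}}\le h\delta_{i-1}^2 .$$
Therefore
$$\mathbb E[F]\ge\frac N\Lambda(\ln h-\ell-2)-3N\sum_{i=0}^m\delta_i^2 .$$
For $i<m$, we have $\delta(t)\ge\delta_i/e$ on $[t_i,t_ie^{\delta_i}]\subseteq[t_i,t_{i+1}]$. Hence
$$\sum_{i=0}^m\delta_i^2\le4+e\int_{1/h}^1\delta(t)\frac{dt}t\le4+4e.$$
Since $(\ell+2)/\Lambda\le2$, the lower bound follows.

*Upper bound.* We may assume that $h$ exceeds a large absolute constant. Otherwise, any rule that uses only $h+1$ tiers makes at most $hN=O(N)$ relocations.

We may also assume that $P\le\lceil h^{3/2}\rceil$. For $P=\lceil h^{3/2}\rceil$ we have $\Lambda\ge\ln(1/\rho)\ge\frac12\ln h$, so Case 1 below gives the bound $O(N)$. Any further tiers can be left unused.

We need the following tree, which is constructed after this proof.

**Lemma A.1.** *There is an absolute constant $K_1\ge1$ such that every bay with $N\ge2$ containers has a bucket tree with singleton leaves for which*
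$$\omega_T(u)\le u+K_1P\ln N,\qquad \sum_rd(r)\le4N+K_1P^{3/2}\ln P.$$

Under our assumptions, $P^{3/2}\ln P=O(Ph)=O(N)$.

Call a family $\mathcal W$ of windows *sufficient* if every time lies in at least $a$ of its members, for some $a$ with $Pa\ge N+K_1P\ln N$. Given such a family, set $y_W=\kappa_W$ on $\mathcal W$ and $y_W=0$ elsewhere. Then
$$\sum_{W\ni u}y_W\ge Pa-\sum_co_c(u)=D(u)+u+Pa-N\ge D(u)+\omega_T(u).$$
So $y$ is a cover with margin $\omega_T$. By Proposition 2.2(a), Algorithm 1 with a smallest such cover makes at most
$$P|\mathcal W|+O(N) \tag{7}$$
relocations. If no cover with margin $\omega_T$ exists, we use an arbitrary rule. In every case the cost is at most $PN$.

Let $\eta=1/\ln^2h$ and $\psi(x)=x-\ln(1+x)$. By (6), $\psi(\ell)=\ln(1/\rho)$.

*Case 1: $\rho\le1-\eta$.* Let $\rho'=(1+\eta)\rho<1$, and define $\ell'\in(0,\ell)$ by $(1+\ell')e^{-\ell'}=\rho'$. Since $\psi$ is convex and $\psi(0)=0$,
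$$\psi(\ell-\ell')\le\psi(\ell)-\psi(\ell')=\ln(1+\eta).$$
Thus $\ell-\ell'=O(\sqrt\eta)=O(1/\ln h)$. By (6),
$$PCe^{-\ell'}\ln h\le N\ln h/\Lambda+O(N). \tag{8}$$

For the analysis, extend each column upwards by infinitely many independent uniform values. Read from the bottom, the successive minima are distributed as $U_1,\ U_1U_2,\ U_1U_2U_3,\dots$, with independent uniform $U_k$. Their logarithms form a unit-rate Poisson process on $(-\infty,0)$, which we extend independently to the whole line.

The fixed values of the column are among these minima. Consequently, all $t\le1$ for which $\ln t$ lies in one gap $[x,x')$ between consecutive points belong to the same window. Call a gap *long* if its length is at least $\ell'$. The length of the gap containing a given point is the sum of two independent unit exponentials, so this gap is long with probability $\rho'$.

Let $a=\lceil(1+\eta/2)\rho C\rceil\le C$. We have $\rho C\ge h$ and $N\le2(\rho C)^{5/2}$. For large $h$ it follows that $\eta\rho C/2\ge K_1\ln N$, and so $Pa\ge N+K_1P\ln N$. Let $\mathcal W$ consist of

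- the windows of the first $a$ columns that meet $[0,1/h]$, and
- in every column, the windows corresponding to long gaps that meet $[-\ln h,0]$.

On average a column has one value below $1/h$, so the first kind contributes at most $2a$ windows in expectation. The second kind contributes at most $\rho'+e^{-\ell'}\ln h$ per column: we count the gap containing $-\ln h$ and the gaps that start inside the interval. By (8),
$$P\,\mathbb E|\mathcal W|\le N\ln h/\Lambda+O(N).$$

It remains to check that $\mathcal W$ is sufficient with high probability. Every $t\le1/h$ lies in $a$ windows of the first kind. Divide $[-\ln h,0]$ into $O(h)$ cells of length at most $\rho\eta/4$. Independently for each column, a given cell lies inside a long gap with probability at least
$$\rho'-\rho\eta/4=(1+3\eta/4)\rho .$$
By the Chernoff bound, the probability that this holds for fewer than $a$ columns is at most
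$$\exp(-\eta^2\rho C/64)\le\exp\big(-h/(64\ln^4h)\big).$$
A union bound over the cells shows that $\mathcal W$ is sufficient except with probability $O(1/P)$. The exceptional event adds $O(N)$ to the expected cost. By (7), the total is at most $N\ln h/\Lambda+O(N)$.

*Case 2: $\rho>1-\eta$.* Now $P\le2h$ and $\psi(\ell)=O(\eta)$, so $\Lambda=1+O(1/\ln h)$. We will use all windows, but we may first have to make room.

Call a random bay *fresh* if, given its column heights, all orderings of its containers are equally likely. The next lemma is also proved below.

**Lemma A.2.** *Let $h$ be large, $h<P\le2h$ and $C\ge P$. There is a polynomial-time rule that retrieves at most $N/2$ containers and leaves a fresh bay with at least $K_1P\ln N$ empty slots. Its expected number of relocations is $O(N(\ln\ln h)^2)$, and it is $O(N)$ if $C\ge P\ln P$.*

Apply this rule, and treat the remaining bay as a new instance. The family of all its windows is sufficient, with $a=C$. In a fresh bay, a column of height $k\le P$ has on average $1+\sum_{j\le k}1/j\le2+\ln P$ windows. By (7), the expected remaining cost is at most
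$$PC(2+\ln P)+O(N)=(1+O(\eta))N\ln h+O(N)=N\ln h/\Lambda+O(N).$$
Adding the cost in Lemma A.2 completes the proof. ∎

**Proof of Lemma A.1.** Split the root into consecutive intervals, giving $\lceil n/6\rceil$ labels to the one that starts at label $n$. The last may be shorter. The starting labels grow by a factor of at least $7/6$, so the root has $O(\ln N)$ children.

Consider a child that starts at $n$ and has $s$ labels. Put $b=2$ if $n\le(12P)^{3/2}$, and $b=\lceil n^{1/3}\rceil$ otherwise. Let $k\ge0$ be the least integer with $b^k\ge s$. Split the child successively into blocks of $b^{k-1},\dots,b,1$ labels, allowing shorter last blocks. Each node of this subtree has at most $b$ children. Along any path, the node sizes sum to at most $3s\le n/2+3$. For $u$ in this child, (3) gives
$$\omega_T(u)\le O(P\ln N)+Pbk+(n/2+3)+P(k+1).$$

If $n\le(12P)^{3/2}$, then $bk=O(\ln N)$. Otherwise, $k\le3$ and $Pbk\le6Pn^{1/3}\le n/2$. Since $n\le u$, the first inequality follows in both cases.

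The children of the first kind contain $O(P^{3/2})$ labels in total, each at depth $O(\ln P)$. All other labels have depth at most 4. This gives the second inequality. ∎

**Proof of Lemma A.2.** Suppose that we perform $n$ steps in a fresh bay, with decisions that depend only on the column heights and the positions of the $n$ smallest labels. Given this information, the other labels are in uniform order, and the moves rearrange their positions in a determined way. The resulting bay is therefore fresh. This applies to the *leftmost rule*, which always chooses the leftmost available column.

Let $M=\lceil K_1P\ln N\rceil$. Since $N\le C^2$ and $P\le2h$, we have $M=O(h\ln C)$. In particular, $11P+2M\le N/2$ for large $h$.

If $C\ge P\ln P$, perform $M$ steps with the leftmost rule. The cost is at most $PM=O(P^2\ln C)$. This is $O(N)$, because $C/\ln C\ge P/2$.

Now let $C<P\ln P$, so that $M=O(P\ln h)$. First perform $11P$ steps with the leftmost rule, at cost $O(P^2)=O(N)$. Then repeat the following round as long as the number $f$ of empty slots is less than $M$.

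Treat the current bay as a new instance, relabeled from 1. Put $\tau=\lfloor f/(11P)\rfloor\ge1$ and $n=\tau P$. Use a bucket tree whose root has two children: $\{1,\dots,n\}$, and a leaf containing all other labels. Split the first child into $\tau$ intervals of $P$ labels. Split each of these into at most $\tau$ leaves of at most $\lceil P/\tau\rceil$ labels. For $u\le n$,
$$\omega_T(u)\le P+P(2+2\tau)+(\tau P+P)+2P+2P\le11\tau P\le f.$$
By (1), the vector $y=\kappa$ satisfies the hypothesis of Proposition 2.2(b). Run Algorithm 1 for $n$ steps.

All labels above $n$ have the same bucket during the round. The bases up to time $n$, and hence the quotas, depend only on the heights and the positions of labels $1,\dots,n$. So the bay remains fresh. The whole procedure retrieves at most $11P+2M$ containers, so at least $N/2$ are always present.

At the start of a round, the container in tier $j$ is fixed with probability $1/j$. Its label is at most $n$ with probability at most $2n/N\le4\tau/P$. Therefore
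$$\mathbb E[\phi_n]\le C\sum_{j=1}^P\min\Big(\frac1j,\frac{4\tau}P\Big)\le C\big(2+\ln(4\tau)\big).$$
Since $\tau=O(\ln h)$, Proposition 2.2(b) bounds the expected cost of the round by
$$PC\big(2+\ln(4\tau)\big)+\tau P\big(3+\lceil P/\tau\rceil\big)=O(N\ln\ln h).$$

Each round increases $f$ by $\tau P\ge f/22$. The value of $f$ starts at $11P$ or more, and we stop once it reaches $M=O(P\ln h)$. There are thus $O(\ln\ln h)$ rounds, and the total expected cost is $O(N(\ln\ln h)^2)$. ∎
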